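# Fairness Generalization in Learning to Rank Through a Single Exponential Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking system that is trained to be fair should remain fair on new queries. Konstantinov and Lampert gave a guarantee of this kind for three group fairness notions, allowing arbitrary dependence between the items of a query. Their argument combines a chromatic concentration inequality, tail bounds for the group sizes and a separate symmetrization lemma. In this work, we derive their theorem from one short moment computation, which needs only elementary inequalities and Sauer's counting lemma. The resulting bound is also stronger: it does not depend on the number of items per query, and it scales with the inverse square root, rather than the inverse, of the smallest group probability.

## 1 Introduction

Search engines and recommender systems decide which documents, products and people get noticed. When such a system is learned from data, unequal treatment of groups can be penalized during training. This is useful only if the fairness measured on the training queries carries over to future ones.

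Konstantinov and Lampert [10] studied this question for *learning to rank (LTR)*. Their main theorem bounds the true violation of *equality of opportunity*, *equalized odds* and *demographic parity* by the empirical violation plus a complexity term. A proof faces three obstacles. Items of the same query are dependent, the empirical selection rates are ratios with random denominators, and the bound must hold uniformly over a class of models. In [10], each obstacle is met with its own probability estimate.

In this paper, we show that one estimate suffices. We arrange the data in an array with one row per query, so that every column is an i.i.d. sample. After clearing the denominator, an inaccurate selection rate means that a certain sum over the array is nonnegative. The arithmetic–geometric mean (AM–GM) inequality bounds the probability of this event by an exponential moment of *one* column, and this moment can be bounded in a few lines.

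Besides recovering the theorem in full, the argument removes its logarithmic dependence on the number of items per query, an improvement that was anticipated in [10, Section A.4].

## 2 Related work

**Generalization of fairness.** The only earlier proof of the theorem that we know is the one in [10]. It adapts a technique from fair classification [1, 18]: condition on which samples belong to a group, bound the error of that group's rate, and treat unusually small groups separately. For i.i.d. data, uniform bounds on conditional probabilities and risks appear in [2, 14], and these already scale with the inverse square root of the group size. We keep the conditioning and the final triangle inequality of [18]. In contrast to [10], we condition only after reducing to an i.i.d. sample, and small groups need no special treatment.

**Learning from dependent data.** Splitting a sum into sums of independent terms and using the convexity of the exponential is due to Hoeffding [8, Section 5]. It also underlies Janson's inequality [9], on which [10] relies. The idea has been applied to suprema of $U$-statistics [5], Rademacher bounds [15] and PAC-Bayes bounds [12]; see [19] for a survey. We use it directly and apply it to numerator and denominator together, so none of these results is needed.

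**Exponential moments.** Ghost samples go back to Vapnik and Chervonenkis [17], and symmetrizing inside a convex function is standard [16, Section 2.3]. So is bounding a maximum of exponentials by their sum [4, Section 2.5]. Recently, Portier [11] combined these steps into an elementary proof of relative deviation inequalities for i.i.d. data. Controlling a ratio by moving its denominator into the exponent is familiar from self-normalized martingales [3, 6].

Overall, each of our tools is classical. Our contribution is to arrange them so that a single quantity handles all three obstacles.

## 3 Preliminaries

We recall the setting of [10] and fix notation.

**Learning to rank.** A data point $z=(q,d,r)$ consists of a query $q\in\mathcal Q$, an item $d\in\mathcal D$ and a relevance label $r\in\{0,1\}$. Its distribution is denoted by $\mathbb P$. Each item has a protected attribute $A(d)\in\{0,1\}$. A dataset with $N$ queries and $m$ items per query is an array
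$$S=(z_{ij})_{i\in[N],\,j\in[m]},\qquad z_{ij}=(q_i,d^i_j,r^i_j).$$

Let $\mathcal F$ be a nonempty class of *item selection functions* $f:\mathcal Q\times\mathcal D\to\{0,1\}$, and write $f(z)=f(q,d)$. As is implicit in [10], suprema over $\mathcal F$ are assumed to be measurable. This is automatic if $\mathcal F$ or $\mathcal Q\times\mathcal D$ is countable.

**Fairness measures.** For a set $B$ of data points with $\mathbb P(B)>0$, let $I_B=\{(i,j):z_{ij}\in B\}$. The true and empirical *selection rates* on $B$ are
$$\gamma_B(f)=\mathbb E[f(z)\mid z\in B],\qquad \gamma^S_B(f)=\frac1{|I_B|}\sum_{(i,j)\in I_B}f(z_{ij}).$$
If $I_B$ is empty, $\gamma^S_B(f)$ may be given any value in $[0,1]$. We abbreviate the set $\{A(d)=a\}$ by the subscript $a$, and the set $\{A(d)=a,\ r=b\}$ by the subscript $ab$.

**Definition 1 (Fairness violations [10], following [7]).** The violations of equality of opportunity, equalized odds and demographic parity are
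$$\Gamma^{\rm EOp}(f)=|\gamma_{01}(f)-\gamma_{11}(f)|,\qquad \Gamma^{\rm EOd}(f)=\frac12\sum_{b\in\{0,1\}}|\gamma_{0b}(f)-\gamma_{1b}(f)|,$$
$$\Gamma^{\rm DP}(f)=|\gamma_0(f)-\gamma_1(f)|.$$
The empirical violations $\Gamma(f,S)$ are defined by the same formulas with $\gamma^S$ in place of $\gamma$.

**Growth function.** Let $G(n)$ be the largest number of distinct vectors $(f(x_1),\dots,f(x_n))$, $f\in\mathcal F$, over all choices of points $x_1,\dots,x_n$. The function $G$ is nondecreasing. For $v=\operatorname{VCdim}(\mathcal F)$, Sauer's lemma [13, 17] gives
$$G(n)\le (en/v)^v\qquad\text{for all } n\ge v,\tag{1}$$
where the right side is read as $1$ if $v=0$. This counting fact, also used in [10], is the only result that we import.

## 4 Generalization

In this section we state the theorem of [10], followed by the stronger form that our argument yields.

**Data generation process.** The queries $q_1,\dots,q_N$ are i.i.d. with law $\mathbb P(q)$. Independently across queries, the items $d^i_1,\dots,d^i_m$ are drawn from any joint distribution whose marginals all equal $\mathbb P(d\mid q_i)$. The labels are then drawn independently from $\mathbb P(r\mid q_i,d^i_j)$.

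The rows of $S$ are therefore independent, and every entry has law $\mathbb P$. We use only the following consequence:
$$\text{for each } j,\text{ the column } z_{1j},\dots,z_{Nj}\text{ is an i.i.d. sample from }\mathbb P.\tag{2}$$

Let $P=\min_{a,b}\mathbb P(A(d)=a,\ r=b)$ and $Q=\min_a\mathbb P(A(d)=a)$. In both theorems, $(\Gamma,\rho,c)$ is any one of the triples
$$(\Gamma^{\rm EOp},P,48),\qquad(\Gamma^{\rm EOd},P,48),\qquad(\Gamma^{\rm DP},Q,24).$$
We take $\rho>0$ and $\delta\in(0,1)$, since there is nothing to prove if $\rho=0$ or $\delta\ge1$.

**Theorem 1 (Konstantinov and Lampert [10]).** *Suppose that $2Nm>v$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\Gamma(f)\le\Gamma(f,S)+8\sqrt{2\,\frac{v\log(2eNm/v)+\log(c/\delta)}{N\rho^2}}.$$

**Theorem 2.** *For any $N,m\ge1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$|\Gamma(f)-\Gamma(f,S)|\le 2\sqrt{3\,\frac{\log G(2N)+\log(8/\delta)}{N\rho}}.$$

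*Proof sketch.* If a selection rate on $B$ is off by more than $\varepsilon$, then for one sign $s$ the terms $s(f(z_{ij})-\gamma_B(f))-\varepsilon$ have a nonnegative sum over $I_B$. AM–GM reduces this event to an exponential moment of one column. Given that this column has $n$ points in $B$, symmetrization bounds the moment by $2G(2N)e^{-n\varepsilon^2/2}$. It remains to average over the binomial variable $n$. Appendix A gives the complete proof.

**Discussion.** The proof needs no concentration inequality for dependent variables, no preliminary bound for a fixed $f$ and no tail bound for the group sizes. It also avoids the lower bound on the deviation that symmetrization of tail probabilities requires.

The complexity term in Theorem 2 is smaller than that in Theorem 1 by a factor of at least $3/\sqrt\rho$. For $2N\ge v$, inequality (1) bounds $\log G(2N)$ by $v\log(2eN/v)$, which gives a VC bound in which $m$ does not appear.

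## 5 Conclusion

We proved the fairness generalization theorem of [10] by bounding one exponential moment of one column of the data. The argument gives a two-sided bound that has smaller constants, depends more mildly on rare groups and is independent of the list length. It applies to any data array whose columns are i.i.d. samples from $\mathbb P$, however the columns depend on each other.

# Supplementary Material

## A Proof of Theorems 1 and 2

Section A.1 bounds the error of one selection rate, and Section A.2 deduces both theorems. Section A.3 comments on the order of the steps and is not part of the proof.

### A.1 Concentration of selection rates

**Lemma 1.** *Let $p=\mathbb P(B)>0$. For every $\varepsilon>0$,*
$$\Pr\big(\exists f\in\mathcal F:\ |\gamma^S_B(f)-\gamma_B(f)|>\varepsilon\big)\le 2G(2N)\,e^{-Np\varepsilon^2/3}.$$

*Proof.* Both rates lie in $[0,1]$, so we may assume $\varepsilon\le1$. All suprema below range over $f\in\mathcal F$ and $s\in\{-1,1\}$. For each column $j$, define
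$$W_j=\sup_{f,s}\ \exp\Big(\varepsilon\sum_{i:\,z_{ij}\in B}\big[s\big(f(z_{ij})-\gamma_B(f)\big)-\varepsilon\big]\Big).$$

**Reduction to one column.** Suppose that $s(\gamma^S_B(f)-\gamma_B(f))>\varepsilon$ for some $f$ and $s$. For this pair, the $m$ exponents add up to
$$\varepsilon\,|I_B|\,\big[s\big(\gamma^S_B(f)-\gamma_B(f)\big)-\varepsilon\big]\ge0,$$
which also holds if $I_B$ is empty. Hence $\prod_jW_j\ge1$, and AM–GM gives $\frac1m\sum_jW_j\ge1$. By (2), all $W_j$ have the same distribution. Markov's inequality therefore bounds the probability in the lemma by $\mathbb EW_1$.

**The moment of one column.** Condition on $J=\{i:z_{i1}\in B\}$ and let $n=|J|$. By (2), the points $z_{i1}$ with $i\in J$ are then i.i.d. with law $\mathbb P(\cdot\mid B)$. Call them $x_1,\dots,x_n$. Let $x'_1,\dots,x'_n$ be an independent copy, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Then
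$$
\begin{aligned}
e^{n\varepsilon^2}\,\mathbb E[W_1\mid J]
&=\mathbb E\sup_{f,s}\exp\Big(\varepsilon s\sum_{k=1}^n\big(f(x_k)-\gamma_B(f)\big)\Big)\\
&\le\mathbb E\sup_{f,s}\exp\Big(\varepsilon s\sum_{k=1}^n\big(f(x_k)-f(x'_k)\big)\Big)\\
&=\mathbb E\sup_{f,s}\exp\Big(\varepsilon s\sum_{k=1}^n\sigma_k\big(f(x_k)-f(x'_k)\big)\Big)\\
&\le 2G(2N)\,e^{n\varepsilon^2/2}.
\end{aligned}
$$
The second line is Jensen's inequality, since $\gamma_B(f)=\mathbb Ef(x'_k)$. The third holds because exchanging $x_k$ and $x'_k$ preserves the joint law.

For the fourth line, fix the $2n\le 2N$ points. As $f$ and $s$ vary, the vector $u\in\{-1,0,1\}^n$ with $u_k=s(f(x_k)-f(x'_k))$ takes at most $2G(2N)$ values. Bound the supremum by the sum over these values. Each term has mean $\prod_k\cosh(\varepsilon u_k)\le e^{n\varepsilon^2/2}$ over the signs, because $\cosh t\le e^{t^2/2}$.

Finally, $n$ is binomial with parameters $N$ and $p$, so
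$$\mathbb EW_1\le2G(2N)\,\mathbb Ee^{-n\varepsilon^2/2}=2G(2N)\big(1-p+pe^{-\varepsilon^2/2}\big)^N\le2G(2N)\,e^{-Np\varepsilon^2/3}.$$
The last step uses $e^{-\varepsilon^2/2}\le(1+\varepsilon^2/2)^{-1}\le1-\varepsilon^2/3$ for $\varepsilon\le1$, followed by $1-t\le e^{-t}$. ∎

### A.2 Bounds for the fairness measures

*Proof of Theorem 2.* Set
$$\varepsilon=\sqrt{\frac{3\log(8G(2N)/\delta)}{N\rho}}.$$
The measure $\Gamma$ involves at most four sets $B$, each of probability at least $\rho$. For each of them, the bound in Lemma 1 is at most $\delta/4$. So with probability at least $1-\delta$, we have $|\gamma^S_B(f)-\gamma_B(f)|\le\varepsilon$ for all these sets and all $f\in\mathcal F$. On this event, for any two of the sets, the triangle inequality gives
$$\Big|\,|\gamma_B(f)-\gamma_{B'}(f)|-|\gamma^S_B(f)-\gamma^S_{B'}(f)|\,\Big|\le2\varepsilon.$$
Since $\Gamma$ is one such gap or the average of two, $|\Gamma(f)-\Gamma(f,S)|\le2\varepsilon$. ∎

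*Proof of Theorem 1.* Since $2Nm>v$, inequality (1) gives $G(2N)\le G(2Nm)\le(2eNm/v)^v$. Insert this into Theorem 2 and use $\rho\ge\rho^2$, $8\le c$ and $2\sqrt3<8\sqrt2$. ∎

The same comparison covers the restatement of the theorem in the supplement of [10], which has $c=24$ for equality of opportunity.

### A.3 Discussion

It matters that we pass to one column *before* conditioning. The proof of Lemma 1 in [10] conditions on the whole index set $I_B$ and uses the identity $\mathbb E[\gamma^S_B(f)\mid I_B]=\gamma_B(f)$. This identity can fail, because the group of one item may carry information about the other data points in its row.

For example, let $m=2$ and take two equally likely queries $q$ and $q'$. The query $q$ comes with two items of group $0$, and $q'$ with one item of each group, in both cases in uniformly random order. Let the labels be independent fair coins, and let $f$ select an item exactly when the query is $q$. For $B=\{A(d)=0,\ r=1\}$ we have $\gamma_B(f)=2/3$. However, the event $I_B=[N]\times[2]$ has positive probability and forces every query to equal $q$, so that $\gamma^S_B(f)=1$.

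The points within one column are independent, so our conditioning on $J$ is valid. The proof above therefore also closes this gap, with no additional assumption.
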